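# Best Beam Identification in Unimodal Bandits: The Optimal Budget under Heavy Tails and Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract—** A millimeter wave (mmWave) transmitter must select the best of $K$ beams from $T$ pilots. Suppose that the mean received signal strength is unimodal, with neighbouring gaps of at least $\Delta$. The UB3 algorithm of Ghosh, Hanawal and Zlatanov then errs with probability $O(\log K\,e^{-c\Delta^2T})$, provided that $T>K$, the noise is sub-Gaussian and no pilot is corrupted. We remove the factor $\log K$, lower the requirement to $T\ge C\log K$, and lift both restrictions on the measurements. For every Orlicz tail condition and every number $B$ of adversarially replaced pilots, we determine the budget needed for error probability $\delta$, up to universal constants multiplying the budget and the gap. With unit variance and $\Delta\le1$, it is $\Theta(\log K+(\log(1/\delta)+B)/\Delta^2)$. Our algorithm attains this without knowing $T$, $\Delta$ or $B$. For one-bit comparisons, the same search is order-optimal simultaneously for every nondecreasing dependence of their reliability on the distance between the beams.

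**Index Terms—** mmWave, unimodal bandits, pure exploration, heavy tails, adversarial corruption

## I. INTRODUCTION

Narrow mmWave beams deliver high data rates only when they point at the receiver. The transmitter therefore spends a fixed number of pilots on choosing a beam before it sends data. Ghosh, Hanawal and Zlatanov [1] model this task as fixed-budget best arm identification in a unimodal bandit. With $T$ denoting their pilot budget $\alpha n$, their main theorem [1, Thm. 1] bounds the error probability of UB3 by

$$O\big(\log K\,\exp(-c\Delta^2T)\big)\qquad\text{for }T>K. \tag{1}$$

This guarantee assumes that every reading of the received signal strength (RSS) is genuine and sub-Gaussian. Both assumptions are restrictive. Even under Gaussian receiver noise, the RSS is a squared magnitude and has an exponential tail. Moreover, UB3 discards beams permanently on the basis of sample means, so one jammed pilot can eliminate the best beam.

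Robust mean estimates alone do not repair this. An exponent free of $K$ comes from spending few pilots on widely separated beams, and those decisions are then cheap to attack. We let the search revisit its decisions and learn how many pilots each spacing needs.

Our contributions are the following.

- We propose the *Robust Unimodal Walk* (RUW). Under the assumptions of [1], it errs with probability at most $2\exp(-c\Delta^2T)$ for all $T\ge C\ln K$. For $\Delta\le1$, this remains true when the noise merely has variance at most one and $c\Delta^2T$ pilots are jammed.
- We prove the corresponding bound for every Orlicz tail condition and every $\Delta>0$ (Theorem 1), with a matching lower bound (Theorem 2). The costs of search, noise and jamming add, and only the first depends on $K$.
- For one-bit comparisons, we find the optimal budget for every reliability profile. Not knowing the profile costs only a constant factor (Theorem 3). This also covers noise with no moments.

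Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

### A. Related Work

Unimodal bandits were studied in [3], [4], and a bound of the form (1) also appears in [2]. Poiani et al. [5] treat the fixed-confidence problem. Balagopalan et al. [6] convert that result into an instance-dependent fixed-budget guarantee. It can improve on (1), but carries logarithmic factors and an additive $K$. These identification results concern light-tailed, uncorrupted rewards.

Binary search with lies is treated in [7], and backtracking as a defence against noise in [8]. See [9], [10] for sharp and unbounded versions, which use one noise parameter for the whole search. Noise that depends on the query in a known way is studied in [11]. The closest algorithm to ours is the backtracking walk of Cheshire, Ménard and Carpentier [12] for monotone thresholding. It uses equal batch sizes and has error bound $\exp(-c\Delta^2T+C\log K)$, which is informative only when $T\gtrsim\Delta^{-2}\log K$. We take backtracking from these works, and expanding and contracting steps from direct search [13]. The new ingredient is the batch-size rule (5) and its analysis.

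Corrupted or heavy-tailed best arm identification without structure is studied in [14]–[16]. Our two-beam test and two-point lower bounds use familiar tools of robust mean estimation [17]–[19]. The quantity $\kappa$ below corresponds to the Orlicz resilience modulus of [20]. Trying tests in decreasing order of confidence is also the device of [6].

Sections II and III give the model. Section IV presents the algorithm, Section V the bounds, and Section VI examples. Section VII concludes, and the proofs are in the Appendix.

## II. SYSTEM AND CHANNEL MODELS

### A. System Model

The transmitter has beams $1,\dots,K$, where $K\ge2$. Within a fading block, beam $k$ has mean RSS $\mu_k\in\mathbb R$. For pilot $t$ the transmitter selects a beam $k_t$, whose *clean* reading is $X_t=\mu_{k_t}+\xi_t$.

### B. Channel Model

Fix a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, $\Phi(1)=1$ and $\Phi(x)/x\to\infty$. Both $\Phi(x)$ and $\Phi(x)/x$ are then nondecreasing. Conditionally on $k_t$ and everything preceding pilot $t$, we assume

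$$\mathbb E[\xi_t]=0,\qquad \mathbb E[\Phi(|\xi_t|)]\le1. \tag{2}$$

The noise law may thus vary with the beam, the time and the history.

A jammer knows the policy, the means, the past, $k_t$ and $X_t$. It may replace $X_t$ by any real number before the transmitter sees it. It replaces at most $B$ of the first $T$ readings.

## III. UNIMODAL STRUCTURE AND CORRESPONDING RATES

### A. Unimodal Structure

As in [1], we assume

$$\mu_1<\dots<\mu_{k^*}>\dots>\mu_K,\qquad |\mu_{k+1}-\mu_k|\ge\Delta>0\quad(1\le k<K). \tag{3}$$

The best beam $k^*$ may be an endpoint.

### B. Error and Jamming Rates

For $0<\gamma\le1$, let $M(\gamma)$ be the least $x\ge1$ with $\Phi(x)/x=1/\gamma$. Define

$$v(\gamma)=\max_{1\le x\le M(\gamma)}\frac{x^2}{\Phi(x)},\qquad \theta(\gamma)=\frac{\gamma^2}{v(\gamma)},\qquad \kappa(\gamma)=\frac{\gamma}{M(\gamma)}.$$

For $\gamma>1$, put $\theta(\gamma)=1+\ln\Phi(\gamma)$ and $\kappa(\gamma)=1$. Up to constants, $\theta$ will be the error exponent and $\kappa$ the tolerable fraction of jammed pilots. Table I gives examples.

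Since $M$ and $v$ are nonincreasing, $\theta$ and $\kappa$ are nondecreasing. The definitions also give

$$v(\gamma)\ge\max\{1,\gamma M(\gamma)\}\quad(\gamma\le1),\qquad \theta(2\gamma)\ge4\theta(\gamma)\quad(2\gamma\le1). \tag{4}$$

## IV. PROBLEM FORMULATION AND PROPOSED ALGORITHM

### A. Problem Formulation

A policy, possibly randomized, selects beams from past observations and outputs $\hat k_T$ after $T$ pilots. Let $T^*$ be the least $T$ for which some policy has $\Pr(\hat k_T\ne k^*)\le\delta$ on every instance satisfying (2) and (3), against every jammer with budget $B$. The policy in this definition may know $\Phi,K,\Delta,B$ and $\delta$.

### B. Proposed Algorithm

A *comparison of size $m$* of beams $a<b$ reads them alternately, $m$ times each. Let $D_i$ be half the difference of the $i$-th observed readings, $b$ minus $a$. Write $[y]_H$ for $y$ clipped to $[-H,H]$. For $j=0,1,\dots$ with $4^j\le m$, compute

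$$Q_j=\sum_{i=1}^m[D_i]_{9M(2^{-j})}.$$

The first $j$ with $|Q_j|\ge4\cdot2^{-j}m$ decides. The answer is *right* if $Q_j>0$ and *left* if $Q_j<0$. If no $j$ decides, the answer is *left*.

We also allow integers outside $[1,K]$. If $a<1$, the answer is *right*. If $a\ge1$ and $b>K$, it is *left*. Such a comparison lets its $2m$ pilots pass unused.

RUW keeps a centre $z$ and a level $l\ge0$, and works in batches of eight comparisons of a common size. Let $\tau_j$ be the sum of the sizes of the batches played so far at level $j$. Define

$$w_l=2000+\frac1{40}\sum_{j\ge0}\Big(\frac23\Big)^{|l-j|}\tau_j. \tag{5}$$

**ALGO 1: Robust Unimodal Walk (RUW)**

1. **Input:** any initial beam $k_0$.
2. **Initialise:** $z\leftarrow k_0$, $l\leftarrow0$, and all $\tau_j$ and vote counts to zero.
3. **Repeat** the following batch until the pilots run out.
   - *Sampling.* Set $m=\lfloor w_l\rfloor$ and $s=2^l$. For $i=-4,\dots,3$, compare $z+is$ and $z+(i+1)s$ with size $m$. Add $m$ to $\tau_l$.
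   - *Selection.* Let $i^*$ be the first $i$ answered *left*, or $4$ if there is none.
   - *Expansion.* If $|i^*|=4$, increase $l$ by one.
   - *Contraction or vote.* If $|i^*|\le3$, set $z\leftarrow z+i^*s$. Then decrease $l$ by one if $l\ge1$, and otherwise give $m$ votes to $z$.
4. **Output:** a beam with the most votes from completed batches.

The boundary convention keeps $z$ in $[1,K]$.

**Remark 1.** Rule (5) has three properties. A level at which the walk lingers receives larger batches, until its comparisons become reliable. Adjacent levels have comparable batch sizes, so a cheap mistake is cheap to undo. Finally, the total growth of the weights is a small fraction of the elapsed time, however many levels there are.

## V. BOUNDS ON THE ERROR PROBABILITY

### A. Upper Bound on the Error Probability of RUW

**Theorem 1.** *Assume (2) and (3), and let $\gamma=\Delta/64$. Whenever*

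$$T\ge C\Big(\log_2(2+|k^*-k_0|)+\frac1{\theta(\gamma)}+\frac B{\kappa(\gamma)}\Big),$$

*RUW satisfies*

$$\Pr(\hat k_T\ne k^*)\le\exp\big(-c\,\theta(\gamma)T\big).$$

*The constants do not depend on $\Phi$.*

**Proof.** See Appendix A. ∎

The number of beams does not occur in this statement. The search term is at most $\log_2(K+1)$, and it is smaller when a good initial beam is available.

### B. Lower Bound for Pure Exploration Unimodal Bandits

**Theorem 2.** *For all $\Phi$, $K\ge2$, $\Delta>0$, $B\ge0$ and $\delta\le1/8$,*

$$T^*\ge\max\Big\{\frac38\lfloor\log_2K\rfloor,\ \frac{\ln(1/\delta)}{6\,\theta(4\Delta)},\ \frac{3B}{4\,\kappa(4\Delta)}\Big\}.$$

**Proof.** See Appendix B. ∎

**Corollary 1.** *Let $F(\gamma)=\ln K+\ln(1/\delta)/\theta(\gamma)+B/\kappa(\gamma)$. For $\delta\le1/8$,*

$$c\,F(4\Delta)\le T^*\le C\,F(\Delta/64).$$

*RUW attains the upper bound without knowing $\Delta$, $B$, $\delta$ or $T$.*

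**Proof.** Combine Theorems 1 and 2. ∎

**Remark 2.** Some knowledge of $\Phi$ is necessary. Take two noiseless beams with means $0$ and $-\Delta$, where $\Delta$ is small, and let $q=\Delta^{3/2}$. Let the jammer add $q^{-1/2}$ to each reading of beam 2 with probability $q$, stopping after $\lceil2qT\rceil$ replacements. For large $T$ this is within the sub-Gaussian tolerance of Table I, and the cap is reached with probability tending to zero. Without the cap, the observations have the law of an unjammed instance with variance at most one and $\mu_2=\sqrt q-\Delta\ge\Delta$. The best beams differ, so no policy meets both the sub-Gaussian and the finite-variance guarantee.

### C. Matching Bounds for One-Bit Comparisons

Now suppose that a *probe* of beams $a<b$ costs two pilots and returns only a bit $Y\in\{-1,1\}$. Let $L=\lceil\log_2K\rceil-1$, and fix a *profile* $0<\psi_0\le\dots\le\psi_L\le1/2$. In place of (2) and (3), assume that with $l=\lfloor\log_2(b-a)\rfloor$,

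$$\mathbb E[Y\mid\text{past}]\ge\psi_l\ \text{ if }k^*\ge b,\qquad \mathbb E[Y\mid\text{past}]\le-\psi_l\ \text{ if }k^*\le a. \tag{6}$$

Nothing is assumed when $a<k^*<b$, and the channel may vary over time. The jammer flips at most $B$ bits.

*Majority RUW* is ALGO 1 in which a comparison of size $m$ answers *right* exactly when its $m$ observed bits have positive sum. The boundary convention is unchanged. This algorithm needs only $K$.

**Theorem 3.** *For every profile, Majority RUW errs with probability at most $\exp(-c\psi_0^2T)$ whenever $T\ge C\big(\sum_{l=0}^L\psi_l^{-2}+B/\psi_0\big)$. For $\delta\le1/8$, the minimax budget under (6), even among policies that know the profile and $B$, is*

$$\Theta\Big(\sum_{l=0}^L\frac1{\psi_l^2}+\frac{\ln(1/\delta)}{\psi_0^2}+\frac B{\psi_0}\Big),$$

*with universal constants.*

**Proof.** See Appendix C. ∎

**Corollary 2.** *Assume (3). In place of (2), let the $\xi_t$ be i.i.d. with an arbitrary law, common to all beams, such that $\Pr(|\xi_t|\le\sigma)\ge1/2$ for some $\sigma>0$. Put $\rho=\min\{1,\Delta/\sigma\}$. Run Majority RUW on the signs of differences of readings, breaking ties by fair coins. It errs with probability at most $\exp(-c\rho^2T)$ whenever $T\ge C(\ln K+\rho^{-2}+B/\rho)$.*

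**Proof.** See Appendix D. ∎

Neither the law nor $\sigma$ has to be known, and Cauchy noise is allowed.

## VI. EXAMPLES AND COMPARISON

### A. Noise Classes

**TABLE I:** Orders of the rates. For $\gamma>1$, $\kappa=1$.

| Noise | $\Phi(x)$ | $\theta$, $\gamma\le1$ | $\kappa$, $\gamma\le1$ | $\theta$, $\gamma>1$ |
|---|---|---|---|---|
| Sub-Gaussian | $\frac{e^{x^2}-1}{e-1}$ | $\gamma^2$ | $\gamma/\sqrt{\ln(e/\gamma)}$ | $\gamma^2$ |
| Sub-exponential | $\frac{e^x-1}{e-1}$ | $\gamma^2$ | $\gamma/\ln(e/\gamma)$ | $\gamma$ |
| Moment $p\ge2$ | $x^p$ | $\gamma^2$ | $\gamma^{p/(p-1)}$ | $1+p\ln\gamma$ |
| Moment $1<p<2$ | $x^p$ | $\gamma^{p/(p-1)}$ | $\gamma^{p/(p-1)}$ | $1+p\ln\gamma$ |

In every row Corollary 1 gives $T^*=\Theta(F(\Delta))$, with constants depending at most on $p$. After scaling, the second row covers the RSS under Gaussian receiver noise.

### B. Comparison With Other Pure Exploration Algorithms

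The 1-sub-Gaussian noise of [1] satisfies $\mathbb E e^{\xi^2/4}\le\sqrt2$. After halving the readings, it falls in the first row of Table I, where $\theta(\gamma)\ge\gamma^2$ for all $\gamma$. Theorem 1 with $B=0$ therefore gives

$$\Pr(\hat k_T\ne k^*)\le2\exp(-c\Delta^2T)\qquad\text{for all }T\ge C\ln K.$$

Here the condition $T\ge C/\Delta^2$ has been absorbed by decreasing $c$, since the right side otherwise exceeds one. The improvement over (1) is in order. Our numerical constants are not optimized and are much less favourable than those stated in [1].

Instance-dependent guarantees such as that of [6] can be retained. Run any other policy and RUW for $T$ pilots each, and compare their outputs with size $m=\lfloor T/2\rfloor$. Let $\Delta_*$ be the gap between the two largest means, and suppose that at most $\kappa(\Delta_*/64)m/18$ readings are replaced. By Lemma 1 below, the error probability is at most the *smaller* of the two error probabilities plus $3\exp(-\theta(\Delta_*/64)m/80)$.

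## VII. CONCLUSION

The minimax budget for unimodal beam identification is the sum of a logarithmic search cost and the noise and jamming costs of a two-beam problem. A backtracking search with self-adjusting batch sizes attains it for every Orlicz tail condition. The same search is order-optimal for every one-bit reliability profile. We leave open the sharp constants under jamming and the extension to multimodal beam patterns.

## APPENDIX

### A. Proof of Theorem 1

We analyse first one comparison and then the walk.

**Lemma 1.** *Let $\gamma>0$ and $|\mu_b-\mu_a|\ge64\gamma$. Consider the event that a comparison of size $m$ points away from the better beam while at most $\kappa(\gamma)m/18$ of its readings are replaced. Given the past, this event has probability at most $3\exp(-\theta(\gamma)m/80)$.*

**Proof.** Suppose that $d=(\mu_b-\mu_a)/2\ge32\gamma$. The other case is symmetric, because the argument does not use the default answer. The clean half-differences are $d+\zeta_i$. By (2) and convexity, $\mathbb E\zeta_i=0$ and $\mathbb E\Phi(|\zeta_i|)\le1$. These and the other one-step expectations below are conditional on everything before the $i$-th pair of readings.

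*Case 1: $\gamma\le1$.* We may assume $y:=\theta(\gamma)m/80\ge1$, since otherwise the bound exceeds one. Let $J$ be the largest integer with $2^{-J}\ge\gamma$. Then $4^J\le1/\theta(\gamma)\le m$, so $Q_0,\dots,Q_J$ are all available.

Fix $j\le J$ and write $g=2^{-j}$, $M=M(g)$ and $v=v(g)$. Put $u=0$ if $j<J$, and $u=8g$ if $j=J$. In both cases $u\le d$. Define

$$Z_i=[u+\zeta_i]_{9M}-u.$$

This is $\zeta_i$ clipped to an interval that contains $[-M,M]$ and lies in $[-17M,17M]$. For $|\zeta_i|>M$ we have $|\zeta_i|\le g\Phi(|\zeta_i|)$. Hence $|Z_i-\zeta_i|\le g\Phi(|\zeta_i|)$, and so $|\mathbb EZ_i|\le g$.

Treat the ranges $|\zeta_i|\le1$, $1<|\zeta_i|\le M$ and $|\zeta_i|>M$ separately. In the last, use $Z_i^2\le17M|\zeta_i|$ and $gM\le v$. This gives $Z_i^2\le1+17v\Phi(|\zeta_i|)$, so $\mathbb EZ_i^2\le20v$.

Let $\nu=g/(40v)$. By (4), $\nu|Z_i|\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{-\nu Z_i}\le\exp(\nu g+20v\nu^2)$. Iterating and applying Markov's inequality,

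$$\Pr\Big(\sum_iZ_i\le-2gm\Big)\le e^{-m(\nu g-20v\nu^2)}=e^{-\theta(g)m/80}. \tag{7}$$

Outside this event, monotonicity of clipping shows that the clean value of $Q_j$ exceeds $(u-2g)m$. The replacements change it by at most $18M\cdot\kappa(\gamma)m/18\le M\kappa(g)m=gm$. Thus $Q_j>(u-3g)m$.

If this holds for every $j\le J$, then no $j<J$ decides *left*, and $Q_J>5\cdot2^{-J}m$. The answer is then *right*. By (4) and (7), the exceptional probability is at most $\sum_{i\ge0}e^{-4^iy}\le3e^{-y}$.

*Case 2: $\gamma>1$.* Let $R$ count the indices with $|\zeta_i|>23\gamma$. Each index is counted with conditional probability at most $1/\Phi(23\gamma)\le p:=1/(23\Phi(\gamma))$. Therefore $\mathbb E[(5p)^{-R}]\le e^{m/5}$, and

$$\Pr(R\ge m/5)\le(5ep)^{m/5}\le e^{-\theta(\gamma)m/10}.$$

Every other clean half-difference is at least $9=9M(1)$. If $R<m/5$, then $Q_0\ge9m-18(m/5+m/18)>4m$, and the answer is *right*. ∎

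Interpret *right* as the claim $k^*>a$ and *left* as the claim $k^*<b$. A comparison is *false* if its claim is false. This is possible only when both beams are in range and $k^*\notin(a,b)$. A batch is *false* if it contains a false comparison, and *true* otherwise.

The next lemma applies to any comparison rule.

**Lemma 2.** *Let $0<\beta_0\le\beta_1\le\cdots$ and $\lambda>0$. Suppose that every comparison of size $m$ at level $l$ satisfies*

$$\Pr(\text{it is false and has at most }\lambda m\text{ replacements}\mid\text{past})\le3e^{-\beta_lm/80}.$$

*Put $\Lambda=\log_2(2+|k^*-k_0|)$ and $S=\sum_{l:\beta_l<1}1/\beta_l$. If*

$$T\ge2\cdot10^6\Lambda+4000\,(82000\,S+B/\lambda), \tag{8}$$

*then ALGO 1 errs with probability at most $\exp(-10^{-6}\beta_0T)$.*

**Proof.** Consider the batches completed within $T$ pilots. Let $N$ be their total size, $W$ the total size of the false ones, and $V$ the total size of the true ones that vote.

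**Step 1: Elapsed time.** A batch of size $m$ takes $16m$ pilots. The first incomplete batch has size at most $2000+N/40$. Thus $T<16(N+2000+N/40)$, which together with (8) gives $N\ge T/20$.

**Step 2: A potential.** Let $x=|k^*-z|$ and $\varphi(y)=\min\{1,\max\{0,y-2\}\}$. Define

$$\Psi=\sum_{j=1}^lw_j+3\sum_{j\ge l}w_j\,\varphi(x/2^j)\ \ge0.$$

Initially $\Psi\le6000\Lambda$. By (5), we always have $w_j\le(3/2)^{|j-l|}w_l$. Consider a batch of size $m$ at level $l$, and first move $(z,l)$ with the weights held fixed.

- *True expansion.* The answers imply $k^*<z-3s$ or $k^*>z+3s$, so $\varphi(x/2^l)=1$. The potential changes by $w_{l+1}-3w_l\le-m$.
- *True contraction.* Comparisons $i^*-1$ and $i^*$ imply that the new distance is less than $2^l$. The second sum therefore vanishes at the new level $l-1$. The potential falls by at least $w_l\ge m$.
- *True vote.* The new distance is less than one. The votes go to $k^*$, and the potential becomes zero.
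- *False batch.* An expansion adds at most $\frac32w_l$. Otherwise the first sum does not grow, $x$ changes by at most $3\cdot2^l$, and the second sum may gain the term $j=l-1$. Since $\varphi$ is 1-Lipschitz and $m\ge2000$, the increase is at most

$$3w_l\Big(\frac32+3\sum_{i\ge0}\Big(\frac34\Big)^i\Big)=40.5\,w_l\le41m.$$

Now update the weights. Their total increase is at most $\frac m{40}\sum_{i\in\mathbb Z}(2/3)^{|i|}=m/8$. Each weight has coefficient at most $4$ in $\Psi$, so the update adds at most $m/2$. Summing over batches,

$$0\le6000\Lambda-(N-W-V)+41W+N/2.$$

Hence $V\ge N/2-42W-6000\Lambda$. Beam $k^*$ has at least $V$ votes, and all other beams together have at most $W$. By (8) and Step 1, $N\ge10^5\Lambda$. It follows that

$$W\le N/100\quad\Longrightarrow\quad V>W\quad\Longrightarrow\quad\hat k_T=k^*. \tag{9}$$

**Step 3: Jammed and short batches.** Call a batch *jammed* if it has more than $\lambda m$ replacements. Jammed batches have total size at most $B/\lambda$.

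Call a batch at level $l$ *short* if $m<2000/\beta_l$. This requires $\beta_l<1$. Just before the last short batch at level $l$, rule (5) gives $\tau_l\le40m$. The short batches at that level therefore have total size at most $41\cdot2000/\beta_l$. Over all levels, the total is at most $82000\,S$.

**Step 4: The remaining false batches.** Call a false batch *unlucky* if it is neither jammed nor short, and let $U$ be the total size of these batches. Put $\nu=\beta_0/160$ and $\eta=10^{-3}$. A batch that is not short has $\beta_lm/160\ge12.5$. Given the past, it is unlucky with probability at most

$$24e^{-\beta_lm/80}\le24e^{-12.5}e^{-\nu m}\le\eta e^{-\nu m}.$$

Consequently, for every batch,

$$\mathbb E\big[e^{\nu m\mathbf 1\{\text{unlucky}\}}\mid\text{past}\big]\le1+\eta(1-e^{-\nu m})\le e^{\eta\nu m}.$$

The size of a batch, and whether it will finish by time $T$, are determined before it starts. At most $T$ batches finish, so iteration gives $\mathbb Ee^{\nu(U-\eta N)}\le1$. If $U>N/200$, then $U-\eta N>T/5000$ by Step 1. Thus

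$$\Pr(U>N/200)\le e^{-\nu T/5000}\le\exp(-10^{-6}\beta_0T).$$

Outside this event, (8) gives $W\le N/200+82000\,S+B/\lambda\le N/100$. Now apply (9). ∎

To prove Theorem 1, let $\gamma=\Delta/64$. By (3), a comparison at level $l$ that can be false has a gap of at least $64\cdot2^l\gamma$. It is false exactly when it points away from the better beam. Lemma 1 therefore supplies the hypothesis of Lemma 2 with $\beta_l=\theta(2^l\gamma)$ and $\lambda=\kappa(\gamma)/18$.

If $\beta_l<1$, then $2^l\gamma<1$, and (4) gives $\beta_l\ge4^l\theta(\gamma)$. Hence $S\le4/(3\theta(\gamma))$, and Lemma 2 yields the theorem. ∎

### B. Proof of Theorem 2

**Lemma 3.** *Consider two instances with different best beams, in which each clean answer is drawn afresh from a law depending only on the query. Let $P$ and $Q$ denote the two laws for a query. Suppose that a policy with $n$ queries errs with probability at most $\delta\le1/8$ on both instances, against every jammer with budget $B$.*

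1. *If $\int\sqrt{dP\,dQ}\ge e^{-\theta}$ for every query, then $n\ge\ln(1/\delta)/(6\theta)$.*
2. *If $\mathrm{TV}(P,Q)\le\kappa$ for every query, then $n\ge3B/(4\kappa)$.*

**Proof.** For the first claim, use no jammer. Integrating out the answers from last to first shows that the two transcript laws have affinity at least $e^{-\theta n}$. Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ [21], applied to these laws, gives $2\delta\ge\frac12e^{-2\theta n}$. Finally, $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

For the second claim, let the jammer in the second instance use a maximal coupling to give each answer its law under the first instance, until its budget runs out. The transcripts can then be coupled to agree unless more than $B$ replacements are called for. By Markov's inequality, this has probability at most $\kappa n/(B+1)$. Hence $1\le2\delta+\kappa n/(B+1)$. ∎

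**Step 1: Noise and jamming.** Let $\gamma=4\Delta$. We construct laws $P_+$ and $P_-$, and assign them to beams 1 and 2 in either order. Each beam $k\ge3$ returns the constant $-k\Delta$.

Suppose first that $\gamma\le1$. For $x\in[1,M(\gamma)]$, put $q=1/(2\Phi(x))$ and $r=2\Delta\Phi(x)/x\le1/2$. Let $P_\pm$ have mass $q(1\pm r)/2$ at $x/2$, mass $q(1\mp r)/2$ at $-x/2$, and the rest at zero. The means are $\pm\Delta/2$, and

$$\mathbb E\Phi(|\xi|)\le q\Phi(x)+\Phi(1/8)\le1.$$

Both instances thus satisfy (2) and (3). The affinity of $P_+$ and $P_-$ is

$$1-q+q\sqrt{1-r^2}\ge1-qr^2=1-2\Delta^2\Phi(x)/x^2.$$

When $x$ attains $v(\gamma)$, the right side is $1-\theta(\gamma)/8\ge e^{-\theta(\gamma)}$. The total variation distance is $qr=\Delta/x$, which equals $\kappa(\gamma)/4$ when $x=M(\gamma)$. Apply the two parts of Lemma 3 to these two choices of $x$.

Suppose next that $\gamma>1$. Put $q=1/(2\Phi(\gamma))\le1/(2\gamma)$. Let $P_\pm$ have mass $1-q$ at $\pm\Delta$ and mass $q$ at zero. The means differ by at least $\Delta$, and $\mathbb E\Phi(|\xi|)\le\Phi(q\Delta)+q\Phi(\Delta)\le1$. The affinity is $q\ge e^{-\theta(\gamma)}$, and the total variation distance is at most $1=\kappa(\gamma)$. Lemma 3 applies again.

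**Step 2: Search.** Relabel the beams $0,\dots,K-1$. Let $h=\lfloor\log_2K\rfloor$, and draw $k^*$ uniformly from the $h$-bit integers. Use no noise and no jammer.

For $0\le j<h$, the beams whose highest bit of disagreement with $k^*$ is bit $j$ form a dyadic block of length $2^j$ on one side of $k^*$. Give them the means

$$-2^j\Delta,\ -(2^j+1)\Delta,\ \dots,\ -(2^{j+1}-1)\Delta$$

in order of increasing distance from $k^*$. Put $\mu_{k^*}=0$, and $\mu_k=-k\Delta$ for $k\ge2^h$. On each side, blocks with larger $j$ lie farther from $k^*$, so (3) holds.

For $k<2^h$, the value $\mu_k$ is determined by $k$ and the length of its common prefix with $k^*$. Reveal this length to the policy at each reading. Given the history, $k^*$ is then uniform among the strings with some known prefix. Each reading extends that prefix by at most two bits in expectation.

After $T$ readings, all $h$ bits are therefore known with probability at most $2T/h$. If they are not, the policy succeeds with conditional probability at most $1/2$. Hence $7/8\le1/2+T/h$, that is, $T\ge3h/8$. ∎

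### C. Proof of Theorem 3

**Step 1: Upper bound.** Consider a comparison at level $l\le L$ with $k^*\ge b$ and at most $\psi_0m/4$ flips. It can be false only if its clean bits sum to at most $\psi_lm/2$. By (6) and the Azuma–Hoeffding inequality, this has probability at most $e^{-\psi_l^2m/8}$. The case $k^*\le a$ is symmetric. For $l>L$, every comparison involves an index out of range and is true.

Apply Lemma 2 with $\lambda=\psi_0/4$, with $\beta_l=\psi_l^2$ for $l\le L$, and with $\beta_l=1$ for $l>L$. Then $S=\sum_{l\le L}\psi_l^{-2}$ and $\Lambda\le L+2\le S$. This proves the error bound and the upper bound on the budget.

**Step 2: A family of instances.** Relabel the beams $0,\dots,K-1$. For $a<b$, let $s$ be the unique integer in $(a,b]$ divisible by the highest power of two. Write this power as $2^j$, and call $j$ the *order* of the probe. Then $\lfloor\log_2(b-a)\rfloor\le j\le L$.

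Let the probe return a fresh bit with mean $\psi_j$ if $k^*\ge s$, and with mean $-\psi_j$ otherwise. Since the profile is nondecreasing, (6) holds for every $k^*$.

The instances $k^*=0$ and $k^*=1$ differ only when $s=1$. There the two laws have affinity $\sqrt{1-\psi_0^2}\ge e^{-\psi_0^2}$ and total variation distance $\psi_0$. Lemma 3 gives the second and third terms of the lower bound.

**Step 3: The sum over levels.** Let $h=\lfloor\log_2K\rfloor$, draw $k^*$ uniformly from $\{0,\dots,2^h-1\}$, and use no jammer. Let $n_j$ be the expected number of probes of order $j$.

Fix $1\le r\le h$ and let $G=\lfloor k^*/2^r\rfloor$. Given $G$, a probe of order at least $r$ carries no information about $k^*$. A probe of order $j<r$ carries at most $\psi_j^2$ nats, because $\psi_j^2$ bounds the Kullback–Leibler divergence of its answer from a fair bit. The chain rule and Fano's inequality [21] give

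$$\sum_{j<r}n_j\psi_j^2\ \ge\ I(k^*;\text{transcript}\mid G)\ \ge\ \frac78\,r\ln2-0.38\ \ge\ \frac r5,$$

where $0.38$ bounds the binary entropy of $1/8$ in nats.

The sequence $\psi_j^{-2}$ is nonincreasing. Summation by parts therefore yields

$$T\ge\sum_{j<h}(n_j\psi_j^2)\,\psi_j^{-2}\ge\frac15\sum_{j<h}\psi_j^{-2}\ge\frac1{10}\sum_{j=0}^L\psi_j^{-2}.$$

The last step uses $h\ge\max\{1,L\}$. ∎

### D. Proof of Corollary 2

Let $\xi,\xi'$ be independent copies of the noise, and let $d>0$. By symmetry of $\xi-\xi'$,

$$\mathbb E\,\mathrm{sign}(d+\xi-\xi')\ge\Pr(|\xi-\xi'|<d).$$

Partition $[-\sigma,\sigma]$ into $n=\lfloor2\sigma/d\rfloor+1$ intervals of length less than $d$. By the Cauchy–Schwarz inequality, $\xi$ and $\xi'$ fall in the same one with probability at least $1/(4n)\ge\min\{1,d/\sigma\}/12$.

Thus (6) holds with $\psi_l=\min\{1,2^l\Delta/\sigma\}/12$, and $\sum_l\psi_l^{-2}\le C(\ln K+\rho^{-2})$. A replaced reading affects at most one bit, so Theorem 3 applies. ∎
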